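# THE COMMUNICATION COST OF A CONFIDENCE INTERVAL FOR MANIFOLD M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many bits each worker must send for a confidence interval for one feature of a manifold M-estimator to have the centralized length. The manifold has dimension $d$, the workers hold $N$ observations in blocks of size at most $d$, and the score has Hölder smoothness $s>1$. For budgets $B$ between $8\log_2N$ and $d$, the condition is

$$B\gg \frac{d^{3/2}}{N^{1/2}}+\frac{d^2}{N^{1-1/s}} .$$

It is sufficient for a protocol in which every worker reports once and no matrix is sent. It is necessary for all interactive protocols, provided, when $s>2$, that the number of workers exceeds $d$ by a polylogarithmic factor. For Hölder Hessians, the result shows that the remainder of a Newton correction cannot be removed by any protocol. For the contribution of a feature to a principal subspace, only the first term remains, so an efficient interval costs a vanishing fraction of one bit per coordinate.

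## 1 INTRODUCTION

A principal subspace may have thousands of coordinates, while the question asked of it concerns one number, such as the contribution of a given feature. When the data are distributed, the remaining coordinates are a nuisance that must be learned through messages. A worker with fewer observations than coordinates cannot in general remove that nuisance locally. We ask how much of it must be communicated before an interval for the one number is as short as with pooled data.

Existing procedures send at least a full vector. Surrogate likelihood exchanges gradients (Jordan et al., 2019), as do Hessian-free Newton methods (Chen et al., 2022), and distributed principal component analysis (PCA) sends local eigenspaces (Fan et al., 2019). Our starting point is the one-round manifold construction of Anonymous (2026), in which each worker sends order $d^2$ scalars. In fixed dimension, it attains centralized inference when $\sqrt N\delta^{1+\rho}\to0$, where $\delta$ is the anchor accuracy and $\rho$ is the Hölder exponent of the Hessian. That paper shows the exponent to be sharp for a Newton step, compares the byte counts of particular protocols, and suggests higher-order correction. It leaves open what other protocols can achieve.

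Two bodies of work bear on this question. With pooled data, bias correction gives the rate $N^{-1/2}+(d/N)^{s/2}$ for smooth functionals of a Gaussian mean (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). Related corrections apply to principal components (Koltchinskii et al., 2020) and Z-estimators (Lin et al., 2024). Under a bit budget, estimating an entire Gaussian mean at the centralized rate takes order $d$ bits per worker (Garg et al., 2014; Braverman et al., 2016). Such bounds do not transfer to a scalar feature, which a protocol might compute without locating the parameter. The closest published bound we know is the noninteractive testing bound of Szabó et al. (2023). For a squared norm, it gives the necessary condition $B\gtrsim d^2/N$.

The answer is governed by $\delta=d/\sqrt{NB}$, the accuracy of an anchor built from $B$-bit reports. We identify the error rate

$$N^{-1/2}+\delta^2/\sqrt d+\delta^{s}. \tag{1.1}$$

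The last term is the cost of limited smoothness. For $s=1+\rho$, it makes the condition $\sqrt N\delta^{1+\rho}\to0$ necessary for every protocol. The middle term is the cost of curvature and persists for analytic problems such as PCA. At $d=\sqrt N$, for example, the PCA threshold is $\sqrt d$ bits. There the testing bound is vacuous, and the first-order condition $\sqrt N\delta^2\to0$ fails even with $d$ bits.

Section 2 constructs the protocol. Section 3 gives its guarantee, the two lower bounds and the resulting threshold. The appendices contain the proofs.

## 2 METHODOLOGY

### 2.1 Target and communication model

Let $\mathcal M$ be a $d$-dimensional manifold and $\ell(\theta;z)$ a loss. As in the initial-estimate construction of Anonymous (2026), a reference chart $\mathcal R$ covering the target is given. We scale its domain to the closed unit ball $\mathbb B\subset\mathbb R^d$. The chart score, its mean and the population Hessian are

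$$\psi(v,z)=\nabla_v\,\ell\{\mathcal R(v);z\},\qquad b(v)=\mathbb E\psi(v,Z),\qquad A(v)=Db(v).$$

The target coordinate $v_\star$ solves $b(v_\star)=0$. A feature is a real function on $\mathcal M$, written $h(v)$ in the chart. The estimand, its influence function and its centralized asymptotic variance are

$$h_\star=h(v_\star),\qquad \zeta(z)=-\nabla h(v_\star)^{\mathsf T}A(v_\star)^{-1}\psi(v_\star,z),\qquad V=\mathbb E\zeta(Z)^2 .$$

Each of $m$ workers holds $n$ observations, and all $N=mn$ observations are i.i.d. In a **$B$-bit protocol**, workers write bits on a public board, and no worker writes more than $B$ bits. The board and public randomness determine who writes next. Each bit may also depend on the writer's data and private randomness. The output is a function of the final transcript $\Pi$ and the public randomness. The coordinator holds no data, so its broadcasts are functions of public information and are not charged.

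### 2.2 Local regularity

Fix $s=q+\rho$ with an integer $q\ge1$ and $\rho\in(0,1]$, and fix $0<\lambda\le1/2$ and $\Lambda\ge4$. These constants do not depend on $d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a multilinear map and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 2.1 (Loss regularity).** The score is $q$ times continuously differentiable in $v$. For $v,v'\in\mathbb B$, $0\le k\le q$ and unit vectors $u_0,\dots,u_k$,

$$\big\|\langle u_0,D^k\psi(v,Z)[u_1,\dots,u_k]\rangle\big\|_{L^3}\le\Lambda,\qquad \|D^qb(v)-D^qb(v')\|\le\Lambda|v-v'|^\rho .$$

**Assumption 2.2 (Regular target).** $A(v)\succeq\lambda I$ on $\mathbb B$, and $|v_\star|\le1/2$.

**Assumption 2.3 (Smooth feature).** On $\mathbb B$, $\|D^kh\|\le\Lambda$ for $1\le k\le q$, and $\|D^qh(v)-D^qh(v')\|\le\Lambda|v-v'|^\rho$.

The moment bounds give uniform integrability, so $D^kb=\mathbb ED^k\psi$. The case $q=1$ is that of $\rho$-Hölder Hessians. An **admissible problem** consists of a known loss, chart and feature, together with a family of laws satisfying these assumptions.

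### 2.3 Worker summaries and the corrected estimator

Choose a pilot size $m_0$ and put

$$\delta_0=\frac d{\sqrt{m_0nB}},\quad \gamma=1-\frac\lambda\Lambda,\quad T=\Big\lceil\frac{s\log\delta_0}{\log\gamma}\Big\rceil,\quad M_t=\big\lceil m_0(\gamma^{t/2}+1/T)\big\rceil .$$

Every query below goes to workers who have not yet reported. Its group has $m_0$ workers unless another size is stated.

**Vector queries.** The query $\mathsf Q_k[u_1,\dots,u_k]$ at a point $v$ estimates $D^kb(v)[u_1,\dots,u_k]$. By rescaling, take the $u_i$ to be unit vectors. A worker computes its local average $y$ of $D^k\psi(v,Z)[u_1,\dots,u_k]$. It reports an unbiased random rounding $R$ of $|y|$ to a neighboring multiple of $1/N$, capped at $N^2$. It also reports the signs of $B'=\lfloor B/2\rfloor$ projections on fresh public vectors $\omega_l\sim N(0,I_d)$. The query returns the group average of

$$\widehat y=\sqrt{\pi/2}\;\frac R{B'}\sum_{l=1}^{B'}\operatorname{sign}\langle\omega_l,y\rangle\,\omega_l . \tag{2.1}$$

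**Anchor.** Start at $v_0=0$. For $t<T$, let $v_{t+1}$ be the projection onto $\mathbb B$ of $v_t-\mathsf Q_0/\Lambda$, where the query is made at $v_t$ to $M_{T-1-t}$ workers. The anchor is $p=v_T$. All later queries are made at $p$.

**Inverse Hessian.** Given $w=w_0$, set $w_{t+1}=w_t-\mathsf Q_1[w_t]/\Lambda$ for $t<T$, using $M_t$ workers. Return $\mathsf{Inv}(w)=\Lambda^{-1}\sum_{t=0}^Tw_t$. This is a compressed form of the stochastic Neumann series of Agarwal et al. (2017).

**Higher-order correction.** With inner sums over positive integers, define

$$\widehat x_1=-\mathsf{Inv}(\mathsf Q_0),\qquad \widehat x_j=-\mathsf{Inv}\Big(\sum_{k=2}^j\frac1{k!}\sum_{j_1+\dots+j_k=j}\mathsf Q_k[\widehat x_{j_1},\dots,\widehat x_{j_k}]\Big), \tag{2.2}$$

$$\widehat C=\sum_{j=2}^q\sum_{k=1}^j\frac1{k!}\sum_{j_1+\dots+j_k=j}D^kh(p)[\widehat x_{j_1},\dots,\widehat x_{j_k}]. \tag{2.3}$$

Every occurrence of an $\widehat x_i$ on a right-hand side is a new copy, independent of the others given $p$. Evaluating Taylor terms at independent estimates is an established centralized device (Robins et al., 2008; Koltchinskii and Li, 2023). Here it also removes the bias caused by compression.

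**Scalar stage.** Compute $\widehat u=\mathsf{Inv}\{\nabla h(p)\}$ and put $\widehat\zeta(z)=-\langle\widehat u,\psi(p,z)\rangle$. Each remaining worker reports its local means of $\widehat\zeta$ and $\widehat\zeta^2$, rounded to multiples of $1/N$ and clipped to $[-N^2,N^2]$. If $S_1$ and $S_2$ are the averages of these reports, set

$$\widehat h=h(p)+S_1+\widehat C,\qquad \widehat V=(S_2-S_1^2)_+ . \tag{2.4}$$

The protocol has $O(\log N)$ stages, and every worker reports once.

### 2.4 Confidence intervals

Fix $\alpha\in(0,1/2)$ and let $z_\alpha$ be the standard normal $(1-\alpha/2)$-quantile. A sequence of problems **admits centralized inference** if some $B$-bit protocols return intervals $\mathcal I$ such that, uniformly over the laws,

$$\mathbb P(h_\star\in\mathcal I)\ge1-\alpha-o(1),\qquad \operatorname{length}(\mathcal I)\le2z_\alpha\sqrt{V/N}+o_p(N^{-1/2}). \tag{2.5}$$

Our interval is $\widehat h\pm(z_\alpha\widehat V^{1/2}+\epsilon_N)/\sqrt N$ for a slowly vanishing deterministic $\epsilon_N$. This addition only protects coverage when $V$ is near zero.

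### 2.5 Example: principal subspaces

On the Grassmann manifold $\mathrm{Gr}(D,k)$ with fixed $k$, take $\ell(U;X)=-|U^{\mathsf T}X|^2/2$, so that $d=k(D-k)$. The leverage of a unit feature axis $e$ is $|U^{\mathsf T}e|^2$. Let $U_0$ and $U_\perp$ be orthonormal bases of a reference subspace and its complement. The graph chart sends $K$ to the span of $U_0+U_\perp K$.

Fix $\Lambda_X\ge6$ and $\Delta\in(0,3]$. The **PCA problem** contains every law such that $\|\langle u,X\rangle\|_{L^6}\le\Lambda_X$ for unit $u$, the $k$th eigengap of $\mathbb EXX^{\mathsf T}$ is at least $\Delta$, and the leading subspace has $\|K_\star\|_F\le r_0/2$. For a small constant $r_0=r_0(k,\Lambda_X,\Delta)$, this problem is admissible for every $s$, with suitable $\lambda$ and $\Lambda$ (Section E.2).

## 3 THEORETICAL RESULTS

All of $m,n,d,B$ may vary with $N\to\infty$, and stochastic orders are uniform over admissible problems. Write $\delta=d/\sqrt{NB}$. The asymptotic statements concern the range

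$$n\le d,\qquad 8\log_2N\le B\le d . \tag{3.1}$$

The lower limit on $B$ allows a report to contain two rounded scalars. At the upper limit, $\delta$ equals the centralized accuracy $\sqrt{d/N}$.

### 3.1 Accuracy of the corrected estimator

**Theorem 3.1.** *There is $C_0=C_0(s,\lambda,\Lambda)$ such that the following holds under (3.1) and Assumptions 2.1 to 2.3. Suppose $C_0m_0\le m/2$ and $\delta_0\to0$. Then the scalar stage uses $N'\ge n(m-C_0m_0)$ observations, $\widehat V-V=o_p(1)$, and*

$$\widehat h-h_\star=\frac1{N'}\sum_{i=1}^{N'}\zeta(Z_i)+O_p\Big(\frac{\delta_0^2}{\sqrt d}+\delta_0^s\Big)+o_p(N^{-1/2}). \tag{3.2}$$

A first-order correction leaves a quadratic error of order $\delta_0^2$, even for a very smooth problem. The correction (2.3) replaces it by a centered error. Compression noise is spread over $d$ directions, so the centered error is smaller by a factor $\sqrt d$.

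### 3.2 Lower bounds for all protocols

The first bound shows that the Taylor remainder in (3.2) is unavoidable, even when every worker knows the loss.

**Theorem 3.2 (Smoothness).** *Fix $s>1$ and $\eta\in(0,1/2)$. There are $c,d_0>0$ such that the following holds whenever $d\ge d_0$, $n\le d$, $1\le B\le d$ and $\log m\le\sqrt d$. For each $V_0\in[0,1]$, there is an admissible problem with Gaussian observations, $h(v)=v_1$ and $V=V_0$ on which every $B$-bit protocol satisfies*

$$\sup\mathbb P\big\{|\widehat h-h_\star|\ge c\min(\delta,1)^s\big\}\ge\tfrac12-\eta ,$$

*where the supremum is over the laws of the problem.*

The proof constructs two well-separated sets of means that no protocol can distinguish, including protocols designed with knowledge of both sets.

The second bound needs no specially constructed loss. It applies to every function of a Gaussian mean that is strictly curved in $d$ directions.

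**Theorem 3.3 (Curvature).** *Fix $\eta\in(0,1)$ and $0<\lambda_1\le\lambda_2$. There are $c,d_0>0$ such that the following holds whenever $d\ge d_0$, $m\ge\max(d,d\log^3m)$ and $1\le B\le m$. Let $f$ be twice continuously differentiable on $\{|\mu|\le r\}\subset\mathbb R^d$, with $\nabla f(0)=0$ and $\lambda_1I\preceq\nabla^2f\preceq\lambda_2I$. For observations from $N(\mu,I_d)$, every $B$-bit protocol satisfies*

$$\sup_{|\mu|\le r}\mathbb P_\mu\bigg[|\widehat f-f(\mu)|\ge c\min\Big\{\frac{d^{3/2}}{NB},\sqrt{\frac d{nN}},\frac{r^2}{\sqrt d}\Big\}\bigg]\ge1-\eta . \tag{3.3}$$

The second entry of the minimum explains the restriction $n\le d$. For $f(\mu)=|\mu|^2$, each worker can form the unbiased estimate $|\bar Z_j|^2-d/n$. The average of these estimates has variance $4|\mu|^2/N+2d/(nN)$, so local correction suffices in this example when $n\gg d$.

Lack of information about $\mu$ does not by itself prove (3.3), because a diffuse posterior could still concentrate on one level set of $f$. Section D excludes this by constructing a direction of motion that crosses the level sets while changing the posterior slowly.

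### 3.3 The communication threshold

**Theorem 3.4.** *Assume (3.1). If $s>2$, assume also $m\ge\max(d,d\log^3m)$.*

*(a) Every sequence of admissible problems admits centralized inference if and only if*

$$\frac1B\Big(\frac{d^{3/2}}{N^{1/2}}+\frac{d^2}{N^{1-1/s}}\Big)\longrightarrow0 . \tag{3.4}$$

*(b) Suppose $\delta\to0$ and, if $s>2$, $mB^2\ge d^2$. Then the minimax rate is*

$$\mathfrak r=\frac1{\sqrt N}+\frac{d^{3/2}}{NB}+\Big(\frac{d^2}{NB}\Big)^{s/2}.$$

*That is, (2.4) attains error $O_p(\mathfrak r)$, and there is an admissible problem on which every protocol has error at least $c\,\mathfrak r$ with worst-case probability at least $1/3$.*

The additional conditions on $m$ are used only for the lower bounds. Neither the threshold nor the rate has a logarithmic gap. For $s=1+\rho\le2$, condition (3.4) is exactly $\sqrt N\delta^{1+\rho}\to0$. Thus no higher-order correction, encoding or amount of interaction improves on the Newton exponent over this class.

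**Corollary 3.5 (Principal subspaces).** *Assume (3.1), $m\ge\max(d,d\log^3m)$ and $d\le N^{1-\epsilon}$ for a fixed $\epsilon>0$. The PCA problem admits centralized inference for every choice of reference subspace and feature axis if and only if*

$$B\sqrt N/D^{3/2}\longrightarrow\infty .$$

The threshold is a fraction of order $\sqrt{D/N}$ of one bit per coordinate. In this range, a fixed number of scalars of $O(\log N)$ bits suffices exactly when $D^3=o(N\log^2N)$.

## 4 CONCLUDING REMARKS

An efficient interval for one feature does not require Hessians, score covariances or a centrally accurate estimate of the parameter. It requires an anchor accurate enough to control a Taylor remainder and a centered curvature term, and both requirements are necessary. For PCA, this reduces the report from order $D^2$ scalars to slightly more than $D^{3/2}/\sqrt N+\log N$ bits.

The results count worker uploads, assume a reference chart and allow logarithmically many stages. The least number of stages that attains (3.4) is not determined here. For $s>2$, it also remains open whether the curvature term is necessary when there are fewer workers than dimensions.

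---

Section A proves the upper bound. Section B collects facts about transcripts, which Sections C and D use for the two lower bounds. Section E derives the threshold and its PCA form.

## A PROOF OF THE UPPER BOUND

Since $n,B\le d$, we have $m_0\ge\delta_0^{-2}$, so $T\le m_0$ for large $N$. Hence $\sum_{t<T}M_t\le Cm_0$. The number of calls in (2.2) and (2.3) depends only on $q$, which gives the bound $C_0m_0$ on the number of pilot workers. Each rounded scalar takes at most $2N^3+1$ values, so every report fits in $B$ bits.

*Step 1: vector queries.* For unit arguments, Assumption 2.1 gives $\operatorname{Cov}(y)\preceq\Lambda^2I/n$ and $\mathbb E|y|^2\le\Lambda^2(1+d/n)$. Because $\delta_0\to0$ implies $d\le N$, the probability that any norm reaches its cap is $O(md/N^4)=o(1)$. We may therefore analyze uncapped reports.

For $y\ne0$, $\mathbb E(\operatorname{sign}\langle\omega,y\rangle\,\omega)=\sqrt{2/\pi}\,y/|y|$. Thus (2.1) is unbiased given $y$. For unit $w$,

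$$\operatorname{Var}(\langle w,\widehat y\rangle\mid y)\le N^{-2}+\frac\pi{2B'}(|y|^2+N^{-2}).$$

It follows that, given the past, a query to $M$ workers is unbiased and has covariance at most

$$\frac{Cd}{MnB}\prod_i|u_i|^2\,I=\frac{m_0}M\,\frac{C\delta_0^2}d\prod_i|u_i|^2\,I . \tag{A.1}$$

*Step 2: anchor.* Since $\lambda I\preceq A(v)\preceq\Lambda I$, the map $v\mapsto v-b(v)/\Lambda$ is a $\gamma$-contraction fixing $v_\star$. Projection is nonexpansive. By (A.1),

$$\mathbb E|p-v_\star|^2\le\gamma^{2T}+C\delta_0^2\sum_{t\ge0}\gamma^{2t}\gamma^{-t/2}\le C\delta_0^2 .$$

It suffices to prove the theorem conditionally on $p$ with $|p-v_\star|\le C_1\delta_0$, for each fixed $C_1$. Constants below may depend on $C_1$, and $A=A(p)$.

*Step 3: inverse Hessian.* Write $w_{t+1}=(I-A/\Lambda)w_t+e_t$. The $e_t$ are martingale differences with conditional covariance at most

$$C(\delta_0^2/d)\min(\gamma^{-t/2},T)\,|w_t|^2I .$$

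Since $T\delta_0^2\to0$, for large $N$ we have $\mathbb E|w_{t+1}|^2\le(\gamma^2+CT\delta_0^2)\mathbb E|w_t|^2\le\gamma\,\mathbb E|w_t|^2$. Unrolling the recursion gives

$$\mathsf{Inv}(w)=A^-w+\sum_{t<T}K_te_t,\qquad A^-=\Lambda^{-1}\sum_{t=0}^T(I-A/\Lambda)^t,$$

for fixed matrices with $\|K_t\|\le1/\lambda$. Summing the geometric series yields

$$\mathbb E\,\mathsf{Inv}(w)=A^-w,\qquad\|A^--A^{-1}\|\le C\delta_0^s,\qquad\operatorname{Cov}\{\mathsf{Inv}(w)\}\preceq\frac{C\delta_0^2|w|^2}dI . \tag{A.2}$$

*Step 4: population expansion.* Put $x=v_\star-p$. Define $x_j$ and $C_\star$ by (2.2) and (2.3), with exact derivatives of $b$ in place of the queries and $A^{-1}$ in place of $\mathsf{Inv}$. Since $|b(p)|\le\Lambda|x|$, induction gives $|x_j|\le C|x|^j$. Taylor expansion of $b(p+x)=0$ gives

$$x=-A^{-1}\Big\{b(p)+\sum_{k=2}^q\frac1{k!}D^kb(p)[x,\dots,x]\Big\}+O(|x|^s).$$

We claim that $x-\sum_{i\le j}x_i=O(|x|^{\min(j+1,s)})$ for $j\le q$. The display proves this for $j=1$. For the induction step, substitute the claim for $j-1$ on its right-hand side. The terms of total index at most $j$ sum to $x_1+\dots+x_j$, and the other multilinear terms are $O(|x|^{j+1})$. Inserting the case $j=q$ into the Taylor expansion of $h$ gives

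$$h_\star=h(p)-\langle u,b(p)\rangle+C_\star+O(\delta_0^s),\qquad u=A^{-1}\nabla h(p). \tag{A.3}$$

*Step 5: variance of the correction.* Say that a random vector has size $a$ if its mean has norm at most $Ca$ and its covariance is at most $Ca^2I/d$. Its second moment is then at most $Ca^2$. Let $X_1,\dots,X_k$ be independent with sizes $a_1,\dots,a_k$, and let $\mathcal T$ be a scalar multilinear form of bounded operator norm. Given the other arguments, $\mathcal T$ is linear in $X_i$, with a coefficient vector of norm at most $C\prod_{l\ne i}|X_l|$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}\mathcal T[X_1,\dots,X_k]\le\frac Cd\prod_ia_i^2 . \tag{A.4}$$

Apply this to every unit projection of $D^kb(p)$ and add the query variance (A.1). It follows that $\mathsf Q_k[X_1,\dots,X_k]$ has size $\prod_ia_i$. By (A.2), $\mathsf{Inv}$ preserves size. Since $\mathsf Q_0$ has size $\delta_0$, induction shows that $\widehat x_j$ has size $\delta_0^j$. Every term of (2.3) has total index at least two, so (A.4) gives $\operatorname{Var}\widehat C\le C\delta_0^4/d$.

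By independence, the means $\mathbb E\widehat x_j$ satisfy the recursion for $x_j$ with $A^-$ in place of $A^{-1}$. Hence $|\mathbb E\widehat C-C_\star|\le C\delta_0^s$. Applying (A.2) also to $\widehat u$, and using $|b(p)|\le C\delta_0$, we obtain

$$|\widehat C-C_\star|+|\langle\widehat u-u,b(p)\rangle|=O_p(\delta_0^2/\sqrt d+\delta_0^s). \tag{A.5}$$

*Step 6: scalar stage.* By (A.2) and the Hölder continuity of $A$ and $\nabla h$, we have $|\widehat u-A(v_\star)^{-1}\nabla h(v_\star)|=o_p(1)$. Assumption 2.1 with $k=0,1$ then gives $\|\widehat\zeta-\zeta\|_{L^3}=o_p(1)$, where the norm is conditional on the pilot. Markov's inequality shows that clipping occurs with vanishing probability, and rounding changes each average by at most $1/N$. Conditional Chebyshev gives

$$S_1+\langle\widehat u,b(p)\rangle=\frac1{N'}\sum_i\zeta(Z_i)+o_p(N^{-1/2}).$$

Together with (A.3) and (A.5), this proves (3.2). Finally, $\widehat\zeta^2$ has a bounded conditional moment of order $3/2$ with probability tending to one. The weak law of large numbers is uniform under such a bound, so $\widehat V-V=o_p(1)$. □

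## B SUPPORTING RESULTS ON TRANSCRIPTS

Consider observations from $N(\mu,I_d)$ with $\mu=\sqrt{\kappa/n}\,x$. The normalized sum at worker $j$ is $Y_j=\sqrt\kappa\,x+\xi_j$, where $\xi_j$ is standard Gaussian. The residuals are independent of $Y_j$ and have a law free of $x$, so they can be treated as private randomness.

We fix the public randomness. The bounds below hold for each of its values and can then be averaged. We also pad the protocol so that every worker writes exactly $B$ bits.

Given $Y_1,\dots,Y_m$, a partial transcript $\pi$ has probability $\prod_j\varphi_{j,\pi}(Y_j)$. Here $\varphi_{j,\pi}\in[0,1]$ is the probability that worker $j$ writes its bits of $\pi$ when shown the corresponding prefixes. Put

$$g_{j,\pi}(x)=\mathbb E\varphi_{j,\pi}(\sqrt\kappa\,x+\xi),\qquad G_\pi=\prod_jg_{j,\pi}.$$

Then $G_\pi(x)=\mathbb P_x(\pi)$. Given $(x,\pi)$, the $\xi_j$ are independent, and the law $\nu_j$ of $\xi_j$ has density $\varphi_{j,\pi}(\sqrt\kappa x+\cdot)/g_{j,\pi}(x)$ relative to the standard Gaussian law. We omit $\pi$ when it is the realized transcript.

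Let $\mathrm{He}_k(\xi)$ be the Hermite tensor, the $k$th derivative of $a\mapsto e^{\langle a,\xi\rangle-|a|^2/2}$ at zero. Differentiating the Gaussian density gives

$$\nabla^kg_j/g_j=\kappa^{k/2}H_{j,k},\qquad H_{j,k}=\mathbb E_{\nu_j}\mathrm{He}_k(\xi). \tag{B.1}$$

The second assertion of the next lemma is a form of the Fisher information bound of Barnes et al. (2020).

**Lemma B.1.** *For every $x$, $\mathbb E_x(1/g_j)\le2^B$ and*

$$\mathbb E_x|\nabla\log G|^2=\sum_j\mathbb E_x|\nabla\log g_j|^2\le2\kappa mB .$$

*Proof.* If worker $j$ wrote fair coins, the transcript would have law $2^{-B}\prod_{i\ne j}g_{i,\pi}$. Summing this law over $\pi$ proves the first assertion.

By (B.1), $\nabla\log g_j=\sqrt\kappa\,a$ with $a=\mathbb E_{\nu_j}\xi$. By conditional independence, the expected cross term for $i\ne j$ is $\kappa\mathbb E\langle\xi_i,\xi_j\rangle=0$. Jensen's inequality gives $e^{|a|^2}\le\mathbb E_{\nu_j}e^{\langle a,\xi\rangle}\le e^{|a|^2/2}/g_j$. Hence $\mathbb E_x|a|^2\le2\mathbb E_x\log(1/g_j)\le2B\log2$. □

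We also use Lieb's theorem: for symmetric $S$, the map $X\mapsto\operatorname{tr}\exp(S+\log X)$ is concave on positive-definite matrices (Lieb, 1973). Tropp (2012) applies it to independent summands. The same argument applies to the successive bits of a protocol.

**Lemma B.2.** *Let $\Psi$ be an integrable symmetric-matrix function such that $X_j=\mathbb E_{\nu_j}\Psi(\xi)$ is positive definite for every $j$ and every partial transcript. At the final transcript,*

$$\mathbb E_x\exp\lambda_{\max}\Big(\sum_j\log X_j\Big)\le\operatorname{tr}\big[\{\mathbb E\Psi(\xi)\}^m\big].$$

*Proof.* Each bit changes only the writer's matrix $X_j$, and its conditional mean is its previous value. By Lieb's theorem and Jensen's inequality, $\operatorname{tr}\exp(\sum_j\log X_j)$ is a supermartingale. Its initial value is the right-hand side. □

## C PROOF OF THE SMOOTHNESS BOUND

### C.1 Two indistinguishable sets of means

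Random finite sets can reproduce the output law of a fixed channel (Han and Verdú, 1993). We need one pair of sets that does so for all protocols at once.

**Lemma C.1.** *For $\eta>0$, there are $c,d_0>0$ with the following property. Suppose $d\ge d_0$, $B\le2d$, $\log m\le2\sqrt d$ and $\kappa\le c\min\{1,d/(mB)\}$. Then the ball $\mathcal X=\{|x|\le2\sqrt d\}$ contains disjoint finite sets $\mathcal C_+$ and $\mathcal C_-$ whose union is $\sqrt d$-separated. For every $B$-bit protocol, the transcript laws under the uniform priors on these sets are within total variation distance $\eta$.*

*Proof. Step 1: a finite family of likelihoods.* Every possible worker factor has the form $g(x)=\mathbb E\{\varphi(\xi)e^{\langle a,\xi\rangle-|a|^2/2}\}$, with $a=\sqrt\kappa x$ and $0\le\varphi\le1$. The terms of the Hermite expansion of the exponential are orthogonal, with squared $L^2$ norms $|a|^{2k}/k!$.

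Choose an absolute constant $\epsilon_0>0$ such that the polynomials of degree at most $\epsilon_0d$ form a space of dimension $P\le e^{d/1000}$. On $\mathcal X$, the function $g$ is within

$$\Big\{\sum_{k>\epsilon_0d}\frac{(4\kappa d)^k}{k!}\Big\}^{1/2}\le\Big\{\sum_{k>\epsilon_0d}\Big(\frac{4e\kappa}{\epsilon_0}\Big)^k\Big\}^{1/2}$$

of such a polynomial. For small $c$, this is at most $\varepsilon/2$, where $\varepsilon=e^{-2d}$.

The polynomials bounded by $2$ on $\mathcal X$ have an $\varepsilon/2$-net of size at most $(9/\varepsilon)^P$ in the supremum norm. Subtract $\varepsilon$ from each net element, take its positive part, and set it to zero outside $\mathcal X$. The resulting family does not depend on the protocol. For each $g$, it contains a function $\widetilde g$ with

$$0\le\widetilde g\le g\ \text{ everywhere},\qquad\widetilde g\ge g-2\varepsilon\ \text{ on }\mathcal X .$$

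Let $\mathcal G$ consist of all products of $m$ members of this family. For large $d$, $\log|\mathcal G|\le mP\log(9/\varepsilon)\le e^{d/500}$.

*Step 2: choice of the sets.* Let each $\mathcal C_\pm$ consist of $\lceil e^{d/100}\rceil$ independent standard Gaussian points. The bounds $\mathbb P(\chi_d^2>4d)\le e^{-0.8d}$ and $\mathbb P(\chi^2_d<d/2)\le e^{-0.09d}$ give containment and separation with probability tending to one.

Put $\tau=e^{d/1000}$. For $\widetilde G\in\mathcal G$, write $\widetilde p=\mathbb E\widetilde G(x)$, where $x$ is standard Gaussian. By Hoeffding's inequality, the bound

$$\frac1{|\mathcal C_\pm|}\sum_{x\in\mathcal C_\pm}\min\{\widetilde G(x),\tau\widetilde p\}\ge\mathbb E\min(\widetilde G,\tau\widetilde p)-\frac{\eta\widetilde p}2 \tag{C.1}$$

fails with probability at most $\exp(-\eta^2e^{0.008d}/2)$. A union bound allows us to fix contained and separated sets that satisfy (C.1) for every $\widetilde G\in\mathcal G$.

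*Step 3: common mass.* Take any protocol. Let $p_\pi=\mathbb EG_\pi(x)$ and $\widetilde G_\pi=\prod_j\widetilde g_{j,\pi}$, with Gaussian mean $\widetilde p_\pi\le p_\pi$. Since $\min(\widetilde G_\pi,\tau\widetilde p_\pi)\ge(\widetilde p_\pi/p_\pi)\min(\widetilde G_\pi,\tau p_\pi)$,

$$\mathbb E\min(\widetilde G_\pi,\tau\widetilde p_\pi)\ge\mathbb E\min(G_\pi,\tau p_\pi)-2(p_\pi-\widetilde p_\pi).$$

Under either prior, the probability of $\pi$ is at least the right-hand side of (C.1) for $\widetilde G_\pi$. The two transcript laws therefore have common mass at least

$$\mathbb P\{G_\Pi(x)\le\tau p_\Pi\}-2\sum_\pi(p_\pi-\widetilde p_\pi)-\eta/2, \tag{C.2}$$

where the probability uses the Gaussian prior. By Lemma B.1,

$$\sum_\pi(p_\pi-\widetilde p_\pi)=1-\mathbb E\frac{\widetilde G_\Pi}{G_\Pi}\le\mathbb P(x\notin\mathcal X)+2\varepsilon m2^B=o(1).$$

The Gaussian logarithmic Sobolev inequality states that $\mathbb E\{G\log(G/\mathbb EG)\}\le\frac12\mathbb E(|\nabla G|^2/G)$ (Gross, 1975). Summing it over $\pi$ and using Lemma B.1 gives $\mathbb E\log(G_\Pi/p_\Pi)\le\kappa mB\le cd$. The negative part of this logarithm has mean at most $\mathbb E(p_\Pi/G_\Pi)\le1$. Markov's inequality gives $\mathbb P(G_\Pi>\tau p_\Pi)\le1000(c+1/d)$. Thus (C.2) is at least $1-\eta$ for small $c$ and large $d$. □

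### C.2 Proof of Theorem 3.2

We attach opposite bumps to the two sets, in the manner of the centralized lower bounds of Nemirovski (2000). Apply Lemma C.1 in dimension $d-1$ with $\kappa=c'\min\{d/(mB),n/d\}$. For small $c'$, its hypotheses hold and

$$r=\sqrt{\kappa(d-1)/n}\le1/8,\qquad r\asymp\min(\delta,1).$$

For $x\in\mathcal C_\pm$, put $u=(0,\sqrt{\kappa/n}\,x)$ and $\sigma_u=\pm1$. These centers have norm at most $2r$ and are $r$-separated.

Let $\chi(w)=w_1\chi_0(|w|^2)$, where the fixed smooth function $\chi_0$ equals one on $[0,1/16]$ and zero on $[1/9,\infty)$. The operator norms of the derivatives of $\chi$ are bounded independently of $d$. In the identity chart, define

$$\ell(v;z)=\tfrac12|v-z|^2-c_1r^{s+1}\sum_u\sigma_u\,\chi\{(v-u)/r\}.$$

The bumps have disjoint supports, so the $k$th derivative of the second term has norm at most $C_kc_1r^{s+1-k}$. The cases $k=q+1$ and $k=q+2$ bound the increments of its $(q+1)$th derivative by

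$$Cc_1\min(r^\rho,r^{\rho-1}|v-v'|)\le Cc_1|v-v'|^\rho .$$

Take the laws $N\{u,\operatorname{diag}(V_0,1,\dots,1)\}$. For small $c_1$, they form an admissible problem. Under the law centered at $u$, the point $v_\star=u+\sigma_uc_1r^se_1$ lies where the bump is linear and is stationary. Hence $h_\star=\sigma_uc_1r^s$, $A(v_\star)=I$ and $V=V_0$.

The first coordinate of each observation is private randomness. By Lemma C.1, the probabilities of $|\widehat h-h_\star|\ge c_1r^s$ under the two priors sum to at least $1-\eta$. □

## D PROOF OF THE CURVATURE BOUND

Give $x$ the standard Gaussian prior. Before each bit is written, flip it independently with probability $m^{-3}$. Since $B\le m$, this changes the output with probability at most $1/m$. We work with the modified protocol, for which $g_{j,\pi}\ge m^{-3B}$ at every partial transcript.

The posterior density of $x$ is proportional to $e^{-\Phi}$, where $\Phi(x)=|x|^2/2-\log G(x)$. For a vector field $w=w(x,\Pi)$, put

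$$\mathcal Dw=\langle w,\nabla\Phi\rangle-\operatorname{div}w .$$

Suppose $w$ is smooth and it and its derivatives grow at most polynomially. Integration by parts under the posterior gives

$$\mathbb E(\phi\,\mathcal Dw)=\mathbb E\langle w,\nabla\phi\rangle,\qquad\mathbb E(\mathcal Dw)^2=\mathbb E\big[w^{\mathsf T}\nabla^2\Phi\,w+\operatorname{tr}\{(Dw)^2\}\big]. \tag{D.1}$$

The first identity holds for locally Lipschitz $\phi(\cdot,\Pi)$ with polynomially bounded gradient. For the second, apply the first with $\phi=\mathcal Dw$, and then apply it to the field $(Dw)w$ with $\phi=1$. This is the mechanism of the van Trees inequality (Gill and Levit, 1995). The work lies in choosing $w$.

### D.1 Dilating the posterior

**Lemma D.1.** *For $\epsilon>0$, there are $c,d_0>0$ with the following property. Suppose $d\ge d_0$, $m\ge\max(d,d\log^3m)$ and $\kappa\le c\min\{d/(mB),m^{-1/2}\}$. Then there is a vector field $w$ as above with*

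$$\mathbb E|w-x|^2\le\epsilon d,\qquad\mathbb E(\mathcal Dw)^2\le5d .$$

*Proof.* Put

$$b_0=3B\log m,\quad\beta=2eb_0,\quad L=\log(2m),\quad K=\lceil\log m\rceil,\quad\varrho=L\kappa\beta .$$

The hypotheses give $\kappa B\log^3m\le c$. For small $c$ and large $d$, we therefore have $\varrho\le1/4$, $m\varrho^K\le1$ and $2\le K\le b_0-1$.

*Step 1: Hermite coefficients.* Let $U$ be a tensor of order $1\le k\le K+1$ with $\|U\|_F=1$, and let $P=\langle U,\mathrm{He}_k\rangle$. Then $\mathbb EP^2\le k!$. Gaussian hypercontractivity gives $\|P\|_{L^{2r}}^2\le(2r-1)^k\mathbb EP^2$ for $r\ge1$ (Janson, 1997, Chapter 5). If a law $\nu$ has density at most $e^{b_0}$ relative to the Gaussian law, Hölder's inequality with $r=b_0/k$ gives

$$\mathbb E_\nu P^2\le e^{b_0/r}(2r)^kk!\le\beta^k . \tag{D.2}$$

In particular, $\|H_{j,k}\|_F^2\le\beta^k$ at every partial transcript.

Write $\xi=(\xi'+\xi'')/\sqrt2$ with independent standard Gaussian summands, and extend $\nu_j$ to the pair by using the same density. The generating function of the Hermite tensors gives

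$$\mathbb E\{\mathrm{He}_2(\xi')\otimes\mathrm{He}_{k-1}(\xi'')\mid\xi\}=2^{-(k+1)/2}\mathrm{He}_{k+1}(\xi).$$

Define a quadratic form on $\mathbb R^{d\times d}$ by $\Gamma_j(U)=\mathbb E_{\nu_j}\langle U,\mathrm{He}_2(\xi')\rangle^2$. By (D.2), $0\preceq\Gamma_j\preceq\beta^2I$. Cauchy–Schwarz and (D.2) give, for $1\le k\le K$ and tensors $U'$ of order $k-1$,

$$|\langle H_{j,k+1},U\otimes U'\rangle|\le2^{(k+1)/2}\beta^{(k-1)/2}\,\Gamma_j(U)^{1/2}\|U'\|_F . \tag{D.3}$$

*Step 2: sums over workers.* Define

$$\Xi_1=\lambda_{\max}\Big(\sum_j\Gamma_j\Big),\qquad\Xi_2=\Big[\lambda_{\max}\Big(-L\kappa\sum_jH_{j,2}-L^2\kappa^2\sum_jH_{j,2}^2\Big)\Big]_+ .$$

The matrix $\Gamma_j$ is a $\nu_j$-mean of a function of $\xi$, obtained by conditioning on $\xi$, and its prior mean is at most $2I$. Apply Lemma B.2 to $X_j=I+\Gamma_j/\beta^2$. Since $\log(1+t)\ge t/2$ on $[0,1]$, we get $\mathbb E_xe^{\Xi_1/(2\beta^2)}\le d^2e^{2m/\beta^2}$.

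Next apply it to $X_j=I-L\kappa H_{j,2}$, whose prior mean is $I$. Here $\|L\kappa H_{j,2}\|\le\varrho\le1/4$, and $\log(1-t)\ge-t-t^2$ on this range. Hence $\mathbb E_xe^{\Xi_2}\le1+d$. By Jensen's inequality, for every $x$,

$$\mathbb E_x\Xi_1\le4m+4\beta^2\log d,\qquad\mathbb E_x\Xi_2\le L . \tag{D.4}$$

*Step 3: the vector field.* Regard $F_{j,k}=L^{(k-1)/2}\kappa^{k/2}H_{j,k}$ as a $d\times d^{k-1}$ matrix. Then $F_{j,1}=\nabla\log g_j$ and $\|F_{j,k}\|_F^2\le\varrho^k/L$ for $k\le K+1$. Let $F$ be the horizontal concatenation of these matrices over $j\le m$ and $k\le K$. Set

$$J=FF^{\mathsf T},\qquad W=(I+J)^{-1},\qquad w=Wx,\qquad t=F^{\mathsf T}w .$$

Thus $w$ is the dilation field, damped in the directions to which the transcript is sensitive. All derivatives of $F$ are bounded because $g_j$ is bounded below, so (D.1) applies. The singular value decomposition gives $\|WF\|\le1/2$, $|w|\le|x|$ and $|t|\le|x|/2$. By Lemma B.1,

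$$\mathbb E\operatorname{tr}J\le2\kappa mB+2m\varrho^2/L\le C\kappa mB(1+\kappa B\log^3m)\le Ccd . \tag{D.5}$$

*Step 4: its derivative.* Differentiating (B.1) gives $\partial_iF=F_i^+-F\Omega_i$. The $(j,k)$ block of $F_i^+$ is $L^{-1/2}F_{j,k+1}$ with one column index fixed at $i$. The diagonal matrix $\Omega_i$ multiplies the columns of worker $j$ by $\partial_i\log g_j$. Hence $Dw=W+R$, where the $i$th column of $R$ is

$$-WF_i^+t-WF(F_i^+)^{\mathsf T}w+2WF\Omega_it .$$

We bound the three terms in turn. Pair the matrix with columns $F_i^+t$ against a matrix $U$ with $\|U\|_F=1$. By (D.3), the result is at most

$$2\kappa\sum_{j,k}(2\varrho)^{(k-1)/2}\,\Gamma_j(U)^{1/2}|t_{j,k}|,$$

where $t_{j,k}$ is the $(j,k)$ block of $t$. Cauchy–Schwarz gives

$$\sum_i|F_i^+t|^2\le8\kappa^2\Xi_1|t|^2\le2\kappa^2\Xi_1|x|^2 .$$

For the second term, differentiation shifts each block to the next order, so

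$$\sum_i|(F_i^+)^{\mathsf T}w|^2=\frac1L\sum_j\sum_{k=2}^{K+1}|F_{j,k}^{\mathsf T}w|^2\le\frac{|t|^2+m\varrho^{K+1}|w|^2}L\le\frac{|x|^2}L .$$

For the third, $\sum_i|\Omega_it|^2\le\max_j|F_{j,1}|^2|t|^2\le|x|^2/L$. By (D.4), $\kappa^2\mathbb E_x\Xi_1\le4c^2+1/L$. Altogether,

$$\mathbb E\|R\|_F^2\le C(c^2+1/L)\,d . \tag{D.6}$$

*Step 5: the two conclusions.* By (B.1) and the definition of $\Xi_2$,

$$\nabla^2\Phi=I+\sum_jF_{j,1}F_{j,1}^{\mathsf T}-\kappa\sum_jH_{j,2}\preceq I+J+(\Xi_2/L)I .$$

Since $w^{\mathsf T}(I+J)w=x^{\mathsf T}Wx\le|x|^2$, (D.4) gives $\mathbb E(w^{\mathsf T}\nabla^2\Phi\,w)\le2d$. Also $\operatorname{tr}\{(Dw)^2\}\le\|W+R\|_F^2\le2d+2\|R\|_F^2$. Now (D.1) and (D.6) give $\mathbb E(\mathcal Dw)^2\le5d$ for small $c$ and large $d$.

The identity $\mathbb E\mathcal Dw=0$ reads

$$\mathbb E\langle w,x\rangle=\mathbb E\operatorname{tr}W+\mathbb E\operatorname{tr}R+\mathbb E\langle w,\nabla\log G\rangle .$$

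Use $\operatorname{tr}W\ge d-\operatorname{tr}J$, $(I-W)^2\preceq I-W$ and Lemma B.1 to obtain

$$\mathbb E|w-x|^2\le d-\mathbb E\langle w,x\rangle\le\mathbb E\operatorname{tr}J+(d\,\mathbb E\|R\|_F^2)^{1/2}+(2\kappa mBd)^{1/2}.$$

By (D.5) and (D.6), this is at most $\epsilon d$ for small $c$ and large $d$. □

### D.2 Proof of Theorem 3.3

Take $\kappa=c\min\{d/(mB),m^{-1/2},nr^2/d\}$, with $c\le1/4$ as in Lemma D.1. Let $\bar x$ be the projection of $x$ onto the ball of radius $2\sqrt d$. Put

$$\phi(x)=(n/\kappa)f(\sqrt{\kappa/n}\,\bar x),\qquad\widehat\phi=(n/\kappa)\widehat f .$$

Almost everywhere, $|\nabla\phi|\le2\lambda_2\sqrt d$ and $\langle x,\nabla\phi\rangle\ge0$. On the shell $d/2\le|x|^2<4d$, whose probability tends to one, $\langle x,\nabla\phi\rangle\ge\lambda_1d/2$.

Let $\mathcal E=\{|\phi-\widehat\phi|<\epsilon\sqrt d\}$. Apply (D.1) to $\phi-\widehat\phi$ clipped to $[-\epsilon\sqrt d,\epsilon\sqrt d]$. Lemma D.1 and Cauchy–Schwarz give

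$$\sqrt5\,\epsilon d\ge\mathbb E\{1_{\mathcal E}\langle w,\nabla\phi\rangle\}\ge\frac{\lambda_1d}2\{\mathbb P(\mathcal E)-o(1)\}-2\lambda_2\sqrt\epsilon\,d .$$

For small $\epsilon$ and large $d$, it follows that $\mathbb P(\mathcal E)\le\eta/2$. Undoing the bit flips and conditioning the prior on $|x|\le2\sqrt d$ change this probability by $o(1)$. Hence some $|\mu|\le r$ has $|\widehat f-f(\mu)|\ge\epsilon\sqrt d\,\kappa/n$ with probability at least $1-\eta$. Substituting $\kappa$ gives (3.3). □

## E PROOFS OF THE THRESHOLD RESULTS

### E.1 Proof of Theorem 3.4

Condition (3.4) is equivalent to $\sqrt N(\delta^2/\sqrt d+\delta^s)\to0$.

*Part (a), sufficiency.* The condition implies $\delta\to0$, and hence $m\ge\delta^{-2}\to\infty$. Let $m_0/m\to0$ slowly enough that the condition also holds for $\delta_0$. Theorem 3.1 gives

$$\sqrt N(\widehat h-h_\star)=N'^{-1/2}\sum_i\zeta(Z_i)+e_N,\qquad e_N=o_p(1).$$

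Choose $\epsilon_N\to0$ with $\epsilon_N\ge N^{-1/24}$ such that, uniformly,

$$\mathbb P\big(|e_N|+z_\alpha|\widehat V^{1/2}-V^{1/2}|>\epsilon_N/2\big)\to0 .$$

The third absolute moment of $\zeta$ is bounded. If $V\ge N^{-1/6}$, the Berry–Esseen error is $O(N^{-1/4})$, which gives the required coverage. Otherwise, the normalized sum exceeds $\epsilon_N/2$ in absolute value with probability at most $4N^{-1/12}$, and coverage tends to one. The length bound in (2.5) follows from consistency of $\widehat V$.

*Part (a), necessity.* Suppose that, along a subsequence, every protocol has error at least $c_2/\sqrt N$ with worst-case probability at least some $\alpha'>\alpha$. Suppose also that $z_\alpha\sqrt V\le c_2/2$ throughout the problem. Then (2.5) is impossible, because the interval's midpoint would have smaller error with probability at least $1-\alpha-o(1)$. We exhibit such problems whenever (3.4) fails.

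First suppose that $\sqrt N\delta^s$ is bounded below along a subsequence. Then $N$ is bounded by a power of $d$, so $\log m\le\sqrt d$ eventually. Theorem 3.2, with $\eta<1/2-\alpha$ and a sufficiently small $V_0>0$, supplies the required problems.

Otherwise, $\sqrt N\delta^s\to0$ while $\sqrt N\delta^2/\sqrt d$ is bounded below along a subsequence. This forces $s>2$. Write $v=(v_1,v')$ and take

$$\ell(v;z)=\tfrac12|v-z|^2,\qquad h(v)=v_1+|v'|^2,\qquad Z\sim N\{(0,\mu),\operatorname{diag}(V_0,1,\dots,1)\}, \tag{E.1}$$

with $|\mu|\le r\le1/2$ and $V_0\le1$. This problem is admissible, $h_\star=|\mu|^2$ and $V\le V_0+4r^2$. Apply Theorem 3.3 in dimension $d-1$. Since $n\le d$ and $N/d\to\infty$, its bound is eventually at least $c_2/\sqrt N$, with $c_2$ independent of the fixed values $r$ and $V_0$. Choosing these values small completes the proof.

*Part (b).* Theorem 3.1 with $m_0=\lfloor m/(2C_0)\rfloor$ gives the upper bound. For the lower bound, it suffices to obtain whichever term of $\mathfrak r$ is largest. The term $N^{-1/2}$ is the two-point bound for a Gaussian mean with pooled data. If $\delta^s\ge N^{-1/2}$, then $\log m\le\sqrt d$ eventually, and Theorem 3.2 applies. The middle term can be largest only if $s>2$. In that case, $mB^2\ge d^2$ and $\delta\le1$ make the minimum in (3.3) of order $d^{3/2}/(NB)$ for the problem (E.1) with $r=1/2$. □

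### E.2 Verification for principal subspaces and proof of Corollary 3.5

*Step 1: regularity.* In the graph chart, the projection matrix is

$$P(K)=(U_0+U_\perp K)(I+K^{\mathsf T}K)^{-1}(U_0+U_\perp K)^{\mathsf T}.$$

The loss is $-X^{\mathsf T}P(K)X/2$ and the feature is $e^{\mathsf T}P(K)e$. For $\|K\|_F\le1$, a derivative of $P$ of fixed order in unit directions is a sum of boundedly many matrices of rank at most $k$ and bounded operator norm. Its nuclear norm $\|\cdot\|_*$ is therefore bounded independently of $D$. Since $\|X^{\mathsf T}SX\|_{L^3}\le\Lambda_X^2\|S\|_*$ for any matrix $S$, Assumptions 2.1 and 2.3 hold for every $s$.

With $\Sigma=\mathbb EXX^{\mathsf T}$, the population Hessian at zero is

$$K\mapsto K(U_0^{\mathsf T}\Sigma U_0)-(U_\perp^{\mathsf T}\Sigma U_\perp)K .$$

Its least eigenvalue is at least $\Delta-Cr_0$. The third derivative is bounded, so for small $r_0$ the Hessian is at least $(\Delta/2)I$ throughout $\|K\|_F\le r_0$. Rescaling by $\operatorname{vec}K=r_0v$ gives Assumption 2.2.

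*Step 2: sufficiency.* If $B\sqrt N/D^{3/2}\to\infty$, then $\delta^2=o(\sqrt{d/N})=o(N^{-\epsilon/2})$. For $s>\max(2,2/\epsilon)$, condition (3.4) holds, and Theorem 3.4(a) applies.

*Step 3: necessity.* Take $e$ to be the first column of $U_0$. In the basis $[U_0,U_\perp]$, let

$$X=(2,\,2\sigma_2,\dots,2\sigma_k,\,Z),\qquad Z\sim N(\mu,I_{D-k}),\quad|\mu|\le r,$$

where the $\sigma_i$ are independent random signs. A worker can generate $X$ from $Z$ with private randomness. On the plane spanned by $e$ and $U_\perp\mu$, the second-moment matrix is

$$\begin{pmatrix}4&2|\mu|\\2|\mu|&1+|\mu|^2\end{pmatrix}.$$

This block has determinant $4$ and largest eigenvalue at least $4$. The remaining eigenvalues of $\Sigma$ are $4$, with multiplicity $k-1$, and $1$. The eigengap is thus at least $3$. For $r\le1$, we have $\|\langle u,X\rangle\|_{L^6}\le\sqrt5+2\cdot15^{1/6}<6$ and $\|K_\star\|_F=O(r)$. These laws therefore belong to the PCA problem for small $r$.

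Diagonalizing the block gives the leverage

$$h_\star=\Theta(|\mu|^2),\qquad \Theta(t)=\frac12+\frac{3-t}{2\sqrt{(3-t)^2+16t}},\qquad \Theta'(0)=-\frac49 .$$

For small $r$, the function $f(\mu)=-\Theta(|\mu|^2)$ satisfies the hypotheses of Theorem 3.3 with $\lambda_1=1/2$ and $\lambda_2=1$. If $B\sqrt N/D^{3/2}$ is bounded along a subsequence, (3.3) eventually gives error at least $c_2/\sqrt N$, with $c_2$ independent of $r$.

The leverage is maximal at $K=0$, so its gradient at $K_\star$ is $O(r)$ and $V=O(r^2)$. For sufficiently small fixed $r$, the midpoint argument of Section E.1 excludes (2.5). □
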